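\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{Optimal One-Pass Screening For Minimum Enclosing Ball and Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Enclosing Ball and SVM in Primal Form}

Let $\bX=(\bx_1,\ldots,\bx_n)$ be a sequence of points in $\R^d$. The radius of its minimum enclosing ball (MEB) is:
\begin{equation}
r(\bX)=\min_{\bz}\max_i\|\bx_i-\bz\|.
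\end{equation}
A one-pass algorithm reads the points once, in the given order. It has ratio $\alpha$ if it returns a ball of radius at most $\alpha\, r(\bX)$ that contains all the points, including those it has forgotten.

Zarrabi-Zadeh and Chan~\cite{zc} obtained ratio $3/2$. Agarwal and Sharathkumar~\cite{as} obtained $(1+\sqrt3)/2+\eps$, and proved that any fixed ratio below $(1+\sqrt2)/2=1.2071\ldots$ requires $\Omega(\min\{n,\exp(d^{1/3})\})$ bits. Chan and Pathak~\cite{cp} lowered the upper bound to $1.22$. The storage was later reduced to $O(\eps^{-2}\log(1/\eps))$ points~\cite{hmv}, but to our knowledge the gap between $1.2071$ and $1.22$ has remained open. We close it by improving both bounds. The optimal ratio is:
\begin{equation}
\alpha^\star=\frac{2}{\sqrt e}=1.21306\ldots
\end{equation}
Ratio $\alpha^\star+\eps$ is achieved deterministically with $O(\eps^{-2})$ stored vectors (Theorem~\ref{th:ball}). Every fixed ratio below $\alpha^\star$ requires $\Omega(\min\{n,e^{\Omega(d)}\})$ bits, even with randomization (Corollary~\ref{cor:ball}).

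This constant is a limiting case of a result on the support vector machine (SVM). Suppose that each $\bx_i$ is a training sample multiplied by its label, with $\|\bx_i\|\le1$. The margin of the hard-margin SVM without bias is:
\begin{equation}
\rho(\bX)=\max_{\|\bw\|\le1}\min_i\bw^\top\bx_i.\label{eq:svm}
\end{equation}
An algorithm certifies margin $\hat\gamma$ if it returns $\hat\gamma$ and a vector $\bw$ with $\|\bw\|\le1$ and $\bw^\top\bx_i\ge\hat\gamma$ for all $i$. For $0\le\gamma<1$, define:
\begin{equation}
\rho^\star(\gamma)=\left(1+\frac{1-\gamma}{1+\gamma}\,e^{2/(1+\gamma)}\right)^{-1/2}.\label{eq:rhostar}
\end{equation}
Consider the task of certifying a margin above $\gamma$ whenever $\rho(\bX)\ge\rho$. A constant number of stored vectors suffices if $\rho>\rho^\star(\gamma)$, and exponential memory is necessary if $\rho<\rho^\star(\gamma)$ (Corollary~\ref{cor:svm} and Theorem~\ref{th:lower}). In particular, the critical margin for certifying separability in one pass is $1/\sqrt{1+e^2}=0.3452\ldots$

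\section{Enclosing Ball and SVM in Dual}

Give each point an offset $u_i$, where $u_i=0$ for the MEB and $u_i=1-\|\bx_i\|^2$ for the SVM. Associate with a pair $(\bc,v)\in\R^d\times\R$ the quadratic $q_{\bc,v}(\bz)=\|\bz-\bc\|^2+v$, and call $v$ the value of the pair. Throughout, $\mu$ denotes a probability vector. Expanding the squares shows that $\sum_i\mu_iq_{\bc_i,v_i}=q_{\bc,v}$, where:
\begin{equation}
\bc=\sum_i\mu_i\bc_i,\qquad v=\sum_i\mu_iv_i+\frac12\sum_{i,j}\mu_i\mu_j\|\bc_i-\bc_j\|^2.\label{eq:mix}
\end{equation}
We call this pair a mixture of the pairs $(\bc_i,v_i)$. Since $\min_\bz q_{\bc,v}(\bz)=v$, the minimax theorem gives, for $v_i$ of any sign:
\begin{equation}
\min_\bz\max_i q_{\bc_i,v_i}(\bz)=\max_\mu\Big\{\sum_i\mu_iv_i+\frac12\sum_{i,j}\mu_i\mu_j\|\bc_i-\bc_j\|^2\Big\}.\label{eq:dual}
\end{equation}
A \emph{dual pair} is a mixture of the input pairs $(\bx_i,u_i)$. Its value is nonnegative, and a mixture of dual pairs is again a dual pair.

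\section{The Relationship between the Two Problems}

For the MEB, Eq.~(\ref{eq:dual}) says that $r(\bX)^2$ is the largest value of a dual pair.

For the SVM, every input quadratic equals $1$ at $\bz=\mathbf 0$. Also, the minimax theorem applied to Eq.~(\ref{eq:svm}) shows that $\rho(\bX)$ is the distance from the origin to the convex hull of $\bX$. Hence every dual pair satisfies:
\begin{equation}
v=1-\|\bc\|^2,\qquad\|\bc\|\ge\rho(\bX).\label{eq:svmpair}
\end{equation}

When all the points are unit vectors, the two choices of offsets agree, and:
\begin{equation}
r(\bX)^2=1-\rho(\bX)^2.\label{eq:link}
\end{equation}
This link is well known. It underlies core vector machines~\cite{tkc} and the one-pass SVM of~\cite{rdv}.

\section{Computing $\alpha^\star$ and $\rho^\star$}

\subsection*{The constant $\alpha^\star$}

Let $r_i\in[0,1]$, $R\in[1,2]$ and $F(t)=\sum_{i:\,r_i\le t}\mu_i$. Then:
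\begin{align*}
\frac12\sum_{i,j}\mu_i\mu_j|r_i^2-r_j^2|&=\int_0^12tF(1-F)\,dt,\\
\sum_i\mu_i(R-r_i)^2&=(R-1)^2+\int_0^12(R-t)F\,dt.
\end{align*}
The first integrand minus the second is $2(2t-R)F-2tF^2$. This is at most $0$ for $t\le R/2$, and at most $(2t-R)^2/(2t)$ for $t>R/2$. So the first sum minus the second is at most:
\[
\int_{R/2}^1\frac{(2t-R)^2}{2t}\,dt-(R-1)^2=\frac{R^2}{2}\left(\ln\frac2R-\frac12\right).
\]
The right side vanishes at $R=\alpha^\star$. Rescaling gives the next statement.

\begin{proposition}\label{prop:alpha}
If $0\le r_i\le\bar r$ for all $i$, then for every $\mu$,
\[
\frac12\sum_{i,j}\mu_i\mu_j|r_i^2-r_j^2|\le\sum_i\mu_i(\alpha^\star\bar r-r_i)^2.
\]
\end{proposition}

\subsection*{The function $\rho^\star$}

Fix $\gamma\in[0,1)$. Put $\Phi=\arccos\gamma$, $\beta=\sqrt{1-\gamma^2}$, $s_\gamma=(1+\gamma)/2$, and $H(s)=\gamma s+\beta\sqrt{s(1-s)}$ for $s\in[0,1]$. Equivalently:
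\begin{equation}
H(\cos^2\theta)=\cos\theta\,\cos(\Phi-\theta),\qquad0\le\theta\le\pi/2.\label{eq:H}
\end{equation}
The function $H$ is concave, with $H(0)=0$, $H'(s_\gamma)=0$ and $H(s_\gamma)=s_\gamma$. For $0<a\le s_\gamma$, define $g_a\in L^2[0,1]$ by:
\[
g_a(s)=\begin{cases}H(a)/a,&0\le s\le a,\\ H'(s),&a<s\le s_\gamma,\\ 0,&s_\gamma<s\le1.\end{cases}
\]
Its squared norm $E(a)=H(a)^2/a+\int_a^{s_\gamma}H'(s)^2ds$ satisfies $E(s_\gamma)=s_\gamma$ and
\[
E'(a)=-\left(\frac{H(a)}a-H'(a)\right)^2=-\frac{\beta^2}{4a(1-a)}.
\]
Integration yields:
\[
E(a)=\frac{1+\gamma}2+\frac{1-\gamma^2}{4}\ln\left(\frac{1-a}{a}\cdot\frac{1+\gamma}{1-\gamma}\right).
\]
Thus $E(a)=1$ exactly when the logarithm equals $2/(1+\gamma)$, that is, when $a=\rho^\star(\gamma)^2$. This value of $a$ is below $s_\gamma$. Since $H$ is largest at $s_\gamma$, we have shown the following.

\begin{proposition}\label{prop:rho}
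For $s\in[a,1]$ we have $\int_0^sg_a\ge H(s)$, with equality on $[a,s_\gamma]$. Moreover, $\|g_a\|=1$ if $a=\rho^\star(\gamma)^2$, and $\|g_a\|>1$ if $a<\rho^\star(\gamma)^2$.
\end{proposition}

By Eq.~(\ref{eq:rhostar}), $\rho^\star$ is continuous and increasing, and $\rho^\star(0)>1/3$. Also $\rho^\star(\gamma)>\gamma$. For $\gamma>0$, this is the inequality $e^y<1/(1-y)$ at $y=1/(1+\gamma)$.

\section{Screening Rule Based on Dual Pairs}

The method comes from safe screening. Zhao and Liu~\cite{zl} locate an unknown SVM solution by writing the variational inequality at two values of the regularization parameter. They combine the two inequalities into a one-parameter family of balls. They then bound a linear function over a ball cut by a halfspace, to decide what can be discarded.

Here the position in the stream replaces the regularization parameter, and we use the inequalities between all stored solutions at once. Covering a stream by the balls of successive solutions is the idea of the blurred ball cover of~\cite{as}. What is new is the exact evaluation of such a cover, and the proof that its worst case is hard for every algorithm.

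\subsection{Constructing the Cover}

By Eq.~(\ref{eq:mix}), the mixtures of two dual pairs $(\bc,v)$ and $(\bc',v')$ form the family:
\begin{equation}
\bc(t)=(1-t)\bc+t\bc',\qquad v(t)=v+t\Delta-t^2D,\qquad0\le t\le1,\label{eq:family}
\end{equation}
where $D=\|\bc-\bc'\|^2$ and $\Delta=D+v'-v$. The value is largest at $t=0$ exactly when the variational inequality $\Delta\le0$ holds:
\begin{equation}
\|\bc-\bc'\|^2\le v-v'.\label{eq:vi}
\end{equation}
For the SVM this reads $\bc^\top(\bc-\bc')\le0$. It confines $\bc$ to the ball with diameter $[\mathbf 0,\bc']$, a ball of the kind used in~\cite{zl}.

Fix $0<\eps\le1$. We say that $(\bc',v')$ \emph{violates} $(\bc,v)$ if $\Delta>\eps^2v$. In that case, a \emph{step} replaces $(\bc,v)$ by the best member of the family, which has $t=\min\{1,\Delta/(2D)\}$, with $t=1$ if $D=0$. This is the Frank--Wolfe step with exact line search~\cite{gilbert,yildirim}. Since $D\le\Delta+v$, the value grows by at least:
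\begin{equation}
\frac{t\Delta}{2}\ge\frac{\Delta^2}{4(\Delta+v)}>\frac{\eps^4v}{8}.\label{eq:gain}
\end{equation}

The rule maintains a current pair $(\bc,v)$ and a list $\mathds L$. Initially the current pair is $(\bx_1,u_1)$, and the list holds only this pair. A new input pair $(\bx,u)$ that does not violate the current pair is discarded. Otherwise we proceed as follows.
\begin{itemize}
\item[1.] Take steps until no member of $\mathds L\cup\{(\bx,u)\}$ violates the current pair. This terminates by Eq.~(\ref{eq:gain}), because the values of dual pairs are bounded.
\item[2.] Append the current pair to $\mathds L$, and discard $(\bx,u)$.
\item[3.] Let $h$ be the largest integer power of $2$ with $h\le\eps^2v$. Among listed pairs whose values lie in the same cell $[jh,(j+1)h)$, $j=0,1,\ldots$, keep only the oldest.
\end{itemize}
After item 3, the list has at most $v/h+1\le2\eps^{-2}+1$ members.

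\begin{theorem}\label{th:cover}
Let $(\bc_i,v_i)$ be the members of the final list, and let $V$ be the final current value. Then $v_i\le V$, and for all $i,j$,
\begin{equation}
\|\bc_i-\bc_j\|^2\le|v_i-v_j|+\eps^2V.\label{eq:pairwise}
\end{equation}
For every input pair $(\bx,u)$ there is an $i$ such that
\begin{equation}
\|\bx-\bc_i\|^2+u\le v_i+8\eps V.\label{eq:cover}
\end{equation}
\end{theorem}

\begin{proof}
Call any pair that was ever in $\mathds L$ a record. The values of the records increase with time. A member $(\bc_i,v_i)$ of the final list was in the list when each later record $(\bc',v')$ was created, so it does not violate that record:
\begin{equation}
\|\bc'-\bc_i\|^2\le v'-v_i+\eps^2V.\label{eq:later}
\end{equation}
This proves Eq.~(\ref{eq:pairwise}).

Now let $(\bc',v')$ be the record that is current just after $(\bx,u)$ is processed. Then $\|\bx-\bc'\|^2+u\le v'+\eps^2V\le2V$. If item 3 is never executed, this is the only record and we are done. Otherwise, take the oldest record whose value lies in the same cell of the final grid as $v'$. Since $h$ is a nondecreasing power of $2$, cells can only merge. So this record was always the oldest in its cell, and it is a member $(\bc_i,v_i)$ of the final list.

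We have $0\le v'-v_i\le\eps^2V$, and Eq.~(\ref{eq:later}) gives $\|\bc'-\bc_i\|^2\le2\eps^2V$. By the triangle inequality,
\[
\|\bx-\bc_i\|^2+u\le(v_i+2\eps^2V)+2\sqrt{2V}\sqrt{2\eps^2V}+2\eps^2V\le v_i+8\eps V.\qedhere
\]
\end{proof}

\subsection{The Case: Enclosing Ball}

Here $u=0$ and $V\le r(\bX)^2$. By Eq.~(\ref{eq:cover}), the stream is covered by the balls $\bK_i$ with centers $\bc_i$ and radii $r_i=\sqrt{v_i+8\eps V}$. We return the smallest ball that contains all the $\bK_i$. Its radius is:
\begin{equation}
\hat r=\min_\bz\max_i\big(\|\bz-\bc_i\|+r_i\big).\label{eq:outball}
\end{equation}

To bound $\hat r$, we sum the pairwise inequalities with product weights, as in the classical proof of Kirszbraun's theorem~\cite{kirszbraun}. Put $\bar r=\sqrt{(1+8\eps)V}$ and $R=\alpha^\star\bar r$, so that $r_i\le\bar r\le R$. Apply Eq.~(\ref{eq:dual}) to the pairs $(\bc_i,-(R-r_i)^2)$. Since $|v_i-v_j|=|r_i^2-r_j^2|$, Eq.~(\ref{eq:pairwise}) and Proposition~\ref{prop:alpha} give:
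\begin{align*}
&\min_\bz\max_i\big\{\|\bz-\bc_i\|^2-(R-r_i)^2\big\}\\
&\qquad\le\max_\mu\Big\{\frac12\sum_{i,j}\mu_i\mu_j|r_i^2-r_j^2|-\sum_i\mu_i(R-r_i)^2\Big\}+\frac{\eps^2V}2\le\frac{\eps^2V}2.
\end{align*}
The minimizer therefore satisfies $\|\bz-\bc_i\|\le R-r_i+\eps\sqrt V$ for all $i$. Hence
\[
\hat r\le R+\eps\sqrt V\le\big(\alpha^\star(1+4\eps)+\eps\big)\sqrt V\le(\alpha^\star+6\eps)\,r(\bX),
\]
which establishes the upper bound for the MEB.

\begin{theorem}\label{th:ball}
The screening rule stores $O(\eps^{-2})$ vectors and scalars, and returns a ball that contains $\bX$ and has radius at most $(2/\sqrt e+6\eps)\,r(\bX)$.
\end{theorem}

\subsection{The Case: SVM}

Put $s_i=\|\bc_i\|^2$. By Eq.~(\ref{eq:svmpair}), $v_i=1-s_i$ and $V\le1$. So Eq.~(\ref{eq:pairwise}) implies:
\begin{equation}
\bc_i^\top\bc_j\ge\min\{s_i,s_j\}-\eps^2/2.\label{eq:gram}
\end{equation}
By Eq.~(\ref{eq:cover}), the stream is covered by sets that are each a ball cut by a halfspace:
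\[
\bK_i=\{\bx:\ \|\bx\|\le1,\ \bc_i^\top\bx\ge s_i-4\eps\}.
\]
We return the value and a maximizer of:
\begin{equation}
\hat\gamma=\max_{\|\bw\|\le1}\min_i\min_{\bx\in\bK_i}\bw^\top\bx.\label{eq:outsvm}
\end{equation}
This is a valid certificate on every input.

Suppose that $\rho(\bX)\ge\rho^\star(\gamma)$, and put $a=\rho^\star(\gamma)^2$. Then $s_i\ge a$ by Eq.~(\ref{eq:svmpair}). Given $\mu$, let $f=\sum_i\mu_i\mathds 1_{[0,s_i]}$. Proposition~\ref{prop:rho}, the Cauchy--Schwarz inequality and Eq.~(\ref{eq:gram}) give:
\[
\sum_i\mu_iH(s_i)\le\langle g_a,f\rangle\le\|f\|=\Big(\sum_{i,j}\mu_i\mu_j\min\{s_i,s_j\}\Big)^{1/2}\le\Big\|\sum_i\mu_i\bc_i\Big\|+\eps.
\]
By the minimax theorem, there is a $\bw$ with $\|\bw\|\le1$ and $\bw^\top\bc_i\ge H(s_i)-\eps$ for all $i$.

Fix $i$ and $\bx\in\bK_i$. Let $\mathbf e=\bc_i/\|\bc_i\|$, and define $\theta,A,B\in[0,\pi]$ by $\cos\theta=\|\bc_i\|$, $\cos A=\bw^\top\mathbf e$ and $\cos B=\bx^\top\mathbf e$. Since $\|\bc_i\|>\max\{\gamma,1/3\}$, we have $\theta<\Phi$. With Eq.~(\ref{eq:H}), we also get:
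\[
\cos A\ge\cos(\Phi-\theta)-3\eps,\qquad\cos B\ge\cos\theta-12\eps.
\]
For $0\le y\le y'\le\pi$, we have $\cos y-\cos y'\ge2\sin^2\frac{y'-y}2\ge2(y'-y)^2/\pi^2$. Therefore,
\[
A+B\le(\Phi-\theta)+\pi\sqrt{3\eps/2}+\theta+\pi\sqrt{6\eps}\le\Phi+12\sqrt\eps.
\]
The components of $\bw$ and $\bx$ orthogonal to $\mathbf e$ have norms at most $\sin A$ and $\sin B$. So $\bw^\top\bx\ge\cos(A+B)\ge\gamma-12\sqrt\eps$, which establishes the guarantee for the SVM.

\begin{theorem}\label{th:svm}
The screening rule stores $O(\eps^{-2})$ vectors and scalars, and always returns a valid certified margin $\hat\gamma$. For every $\gamma\in[0,1)$, if $\rho(\bX)\ge\rho^\star(\gamma)$, then $\hat\gamma\ge\gamma-12\sqrt\eps$.
\end{theorem}

\begin{corollary}\label{cor:svm}
If $\rho>\rho^\star(\gamma)$, one pass certifies a margin above $\gamma$ on every stream with $\rho(\bX)\ge\rho$, using a number of vectors that depends only on $\rho$ and $\gamma$.
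\end{corollary}

\begin{proof}
Choose $\gamma'>\gamma$ with $\rho^\star(\gamma')\le\rho$. Apply Theorem~\ref{th:svm} to $\gamma'$, with $12\sqrt\eps<\gamma'-\gamma$.
\end{proof}

\section{Lower Bound Based on the Same Inequalities}

The lower bound of~\cite{as} hides one point among many nearly orthogonal decoys, and reveals its direction only afterwards. We hide many points and reveal the directions one at a time. The information argument is a standard one, of the kind used for chained index problems~\cite{cdk}.

Throughout this section, fix $0\le\gamma<\rho<\rho^\star(\gamma)$. Choose $a$ with $\rho<\sqrt a<\rho^\star(\gamma)$, and put $\eta=\sqrt a-\rho$.

\subsection{Constructing the Extremal Configuration}

Let $\chi_s=\mathds 1_{[0,s]}\in L^2[0,1]$. This curve is known as the Wiener spiral. Since $\langle\chi_s,\chi_{s'}\rangle=\min\{s,s'\}$, it satisfies all the inequalities in Eq.~(\ref{eq:gram}) with equality at $\eps=0$.

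\begin{theorem}\label{th:config}
There are an integer $k$, a unit vector $\bw\in\R^k$, and vectors $\bp_1,\ldots,\bp_k$ in the unit ball of $\R^k$, such that some convex combination of the $\bp_i$ has norm at most $\gamma$, and
\begin{equation}
\sum_{j\le i}w_j\,p_{ij}\ge\sqrt a,\qquad i=1,\ldots,k.\label{eq:prefix}
\end{equation}
Here $p_{ij}$ is the $j$th coordinate of $\bp_i$.
\end{theorem}

\begin{proof}
Consider a grid $1\ge s_1>\cdots>s_k=a$ with $k\ge2$. Let $W$ be the $k$-dimensional span of the $\chi_{s_i}$, and put
\[
\bK_i=\{x\in W:\ \|x\|\le1,\ \langle x,\chi_{s_i}\rangle\ge s_i\}.
\]
We claim that for some grid, the convex hull of $\bigcup_i\bK_i$ contains a point of norm at most $\gamma$.

Suppose not. For any grid, normalize the point of this compact hull that is nearest to the origin. This gives a unit vector $z\in W$ with $\langle z,x\rangle>\gamma$ on every $\bK_i$. Fix $i$, put $\theta=\arccos\sqrt{s_i}$, and let $A$ be the angle between $z$ and $\chi_{s_i}$. The set $\bK_i$ contains all unit vectors of $W$ within angle $\theta$ of $\chi_{s_i}$, and one of them makes angle $\min\{\pi,A+\theta\}$ with $z$. Hence $A+\theta<\Phi$, and Eq.~(\ref{eq:H}) gives $\langle z,\chi_{s_i}\rangle=\cos\theta\cos A\ge H(s_i)$.

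So the weakly compact sets $\{z\in L^2[0,1]:\|z\|\le1,\ \langle z,\chi_s\rangle\ge H(s)\}$, $s\in[a,1]$, have the finite intersection property. Let $z$ belong to all of them. Write $g_a=\int\chi_s\,d\nu(s)$, where $\nu$ has an atom of mass $H(a)/a-H'(a)$ at $a$ and density $-H''$ on $(a,s_\gamma]$. The measure $\nu$ is nonnegative because $H$ is concave and $H(0)=0$. By Proposition~\ref{prop:rho},
\[
\|g_a\|\ge\langle z,g_a\rangle\ge\int H\,d\nu=\int\langle g_a,\chi_s\rangle\,d\nu(s)=\|g_a\|^2.
\]
This contradicts $\|g_a\|>1$, and the claim follows.

Take a grid given by the claim. Each $\bK_i$ is convex, so the point in the claim is a convex combination of points $\bp_i\in\bK_i$. Identify $W$ with $\R^k$ by applying Gram--Schmidt to $\chi_{s_1},\ldots,\chi_{s_k}$ in this order, and let $\bw=\chi_a/\sqrt a$. For $j\le i$, both $\bw$ and $(\sqrt a/s_i)\chi_{s_i}$ have inner product $\sqrt a$ with $\chi_{s_j}$. The latter vector is therefore the projection of $\bw$ onto the first $i$ coordinates. Its inner product with $\bp_i\in\bK_i$ is at least $\sqrt a$, which is Eq.~(\ref{eq:prefix}).
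\end{proof}

The points $\bp_i$ have margin at most $\gamma$, yet their truncations to the first $i$ coordinates have margin above $\rho$. The stream below lets a small memory see only the truncations.

\subsection{Constructing the Stream}

Let $m=\lfloor(d-1)/k\rfloor$ and $\Sigma=\{-m^{-1/2},m^{-1/2}\}^m$. Each $\sigma=(\sigma_1,\ldots,\sigma_k)\in\Sigma^k$ defines a linear isometry from $\R^k$ into $\R^{km}$:
\[
J_\sigma(y_1,\ldots,y_k)=(y_1\sigma_1,\ldots,y_k\sigma_k).
\]
Write $\sigma_{\le i}$ for the first $i$ blocks of $\sigma$, and $\sigma_{>i}$ for the others.

Draw $\sigma$ uniformly. The stream consists of batches $1,\ldots,k$, in this order. For batch $i$, draw $N$ independent uniform suffixes from $\Sigma^{k-i}$. If the batch is \emph{planted}, replace the suffix in a uniformly random position by $\sigma_{>i}$. Each suffix $\tau$ then contributes the two unit vectors
\[
\Big(J_{(\sigma_{\le i},\tau)}\bp_i,\ \pm\sqrt{1-\|\bp_i\|^2}\Big),
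\]
padded with zeros to dimension $d$. We take
\begin{equation}
N=\Big\lfloor\min\Big\{\frac n{2k},\ \frac{e^{\eta^2m/2}}{6k}\Big\}\Big\rfloor,\label{eq:N}
\end{equation}
and repeat the last point until the length is $n$. For $0\le i\le k$, let $\mathcal D_i$ be the distribution in which exactly the batches $i+1,\ldots,k$ are planted.

Under $\mathcal D_0$, the convex hull of the stream contains $(J_\sigma\bp_i,0)$ for every $i$. So $\rho(\bX)\le\gamma$ always holds.

Under $\mathcal D_k$, the inner product of the unit vector $(J_\sigma\bw,0)$ with a point of batch $i$ is:
\[
\sum_{j\le i}w_jp_{ij}+\sum_{j>i}w_jp_{ij}\,\sigma_j^\top\tau_j.
\]
The first sum is at least $\sqrt a$. The second is a combination of independent random signs whose squared coefficients add up to at most $1/m$. By Hoeffding's inequality, it falls below $-\eta$ with probability at most $e^{-\eta^2m/2}$. A union bound over the $kN$ suffixes shows that $\rho(\bX)\ge\rho$ with probability at least $5/6$.

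\subsection{Computing the Memory Bound}

Consider a one-pass algorithm with at most $2^S$ memory states. Its transitions may depend freely on the position in the stream and on a random string. Suppose that it accepts with probability at least $2/3$ when $\rho(\bX)\ge\rho$, and at most $1/3$ when $\rho(\bX)\le\gamma$. Then its acceptance probabilities under $\mathcal D_k$ and $\mathcal D_0$ differ by at least $1/6$. Fix a random string that preserves this difference, so that the algorithm becomes deterministic.

We compare $\mathcal D_{i-1}$ with $\mathcal D_i$. Let $Z$ consist of $\sigma_{\le i}$ and the first $i-1$ batches. Let $T_1,\ldots,T_N$ be the suffixes used in batch $i$, and let $M$ be the memory state after that batch.

The first $i-1$ batches are unplanted in both distributions, so $Z$ is independent of $\sigma_{>i}$. Hence $(Z,T_1,\ldots,T_N,M)$ has the same law in both, and the $T_\ell$ are uniform and independent of each other and of $Z$. The distributions differ in one respect. Under $\mathcal D_i$, the suffix $\sigma_{>i}$ is uniform and independent of these variables. Under $\mathcal D_{i-1}$, it equals $T_\ell$ for a uniform index $\ell$ that is independent of them.

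By independence and the chain rule, the mutual informations, in nats, satisfy:
\[
\sum_{\ell=1}^NI(T_\ell;Z,M)\le I(T_1,\ldots,T_N;Z,M)=I(T_1,\ldots,T_N;M\mid Z)\le S\ln2.
\]
By Pinsker's inequality and convexity, the total variation distance between the two laws of $(Z,M,\sigma_{>i})$ is at most:
\[
\frac1N\sum_{\ell=1}^N\sqrt{\tfrac12I(T_\ell;Z,M)}\le\sqrt{S/N}.
\]
The later batches are generated from $\sigma$ and fresh randomness in the same way under both distributions. So the two acceptance probabilities differ by at most $\sqrt{S/N}$. Summing over $i$ gives $1/6\le k\sqrt{S/N}$, that is, $S\ge N/(36k^2)$. Since $k$ and $\eta$ depend only on $\rho$ and $\gamma$, Eq.~(\ref{eq:N}) yields the lower bound.

\begin{theorem}\label{th:lower}
Let $0\le\gamma<\rho<\rho^\star(\gamma)$. There is a $\kappa>0$ such that the following holds for all sufficiently large $n$ and $d$. Any randomized one-pass algorithm that distinguishes $\rho(\bX)\ge\rho$ from $\rho(\bX)\le\gamma$ with probability $2/3$, on streams of $n$ unit vectors in $\R^d$, uses at least $\kappa\min\{n,e^{\kappa d}\}$ bits.
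\end{theorem}

No margin above $\gamma$ can be certified when $\rho(\bX)\le\gamma$. Thus the threshold in Corollary~\ref{cor:svm} cannot be lowered.

\begin{corollary}\label{cor:ball}
Let $1\le\alpha<2/\sqrt e$. There is a $\kappa>0$ such that, for all sufficiently large $n$ and $d$, any randomized one-pass algorithm that returns a number in $[r(\bX),\alpha\,r(\bX)]$ with probability $2/3$ uses at least $\kappa\min\{n,e^{\kappa d}\}$ bits. In particular, this applies to every MEB algorithm with ratio $\alpha$.
\end{corollary}

\begin{proof}
By Eq.~(\ref{eq:rhostar}), as $\gamma\to1$,
\[
\frac{1-\gamma^2}{1-\rho^\star(\gamma)^2}=\frac{(1+\gamma)^2\,e^{-2/(1+\gamma)}}{\rho^\star(\gamma)^2}\longrightarrow\frac4e>\alpha^2.
\]
So we can choose $\gamma<\rho<\rho^\star(\gamma)$ with $\alpha^2(1-\rho^2)<1-\gamma^2$. By Eq.~(\ref{eq:link}), the returned number then distinguishes the two cases of Theorem~\ref{th:lower}.
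\end{proof}

The last inequality is strict, so the corollary still holds when the coordinates are rounded to $O(\log d)$ bits. Both lower bounds concern algorithms that report a radius or a margin. We make no claim about algorithms that return only a center or an uncertified direction.

\section{The One-Pass Screening Algorithm}

Algorithm~\ref{alg:main} collects the parts of the rule. Line~\ref{ln:test} is the screening test, and a point that is discarded there costs $O(d)$ operations. The loop in Line~\ref{ln:loop} restores the variational inequalities up to the tolerance $\eps^2v$, and Line~\ref{ln:thin} keeps the list short.

To bound the length of the loop, let $(\bc,v)$ be the pair on entry, and put $Q=\|\bx-\bc\|^2+u=\Delta+v$. No listed pair violates $(\bc,v)$. So every quadratic used in the loop is at most $Q$ at $\bc$, and no mixture of them has value above $Q$. The first step raises the value to at least $v+\Delta^2/(4Q)\ge Q/16$. By Eq.~(\ref{eq:gain}), there are $O(\eps^{-4})$ steps, and a point costs $O(d\,\eps^{-6})$ operations in the worst case.

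Both problems in Line~\ref{ln:out} are second-order cone programs with $O(\eps^{-2})$ constraints. For Eq.~(\ref{eq:outsvm}), this follows from the Lagrangian formula:
\[
\min_{\bx\in\bK_i}\bw^\top\bx=\max_{\lambda\ge0}\big\{\lambda(s_i-4\eps)-\|\bw-\lambda\bc_i\|\big\}.
\]

Theorems~\ref{th:ball} and~\ref{th:svm} count real numbers, while the lower bounds count bits. The thresholds are the same when bits are counted on both sides. Suppose that the coordinates are $b$-bit fixed-point numbers. Keep the first point and every point that violates the current pair, and let the current pair be the mixture of the kept points with the largest value. Then Eq.~(\ref{eq:vi}) holds between any two of the pairs that are ever current. So Theorem~\ref{th:cover} holds for the list of all these pairs, which can be recomputed exactly from the kept points. Their positive values lie within a factor $O(d\,4^b)$ of each other. By Eq.~(\ref{eq:gain}), only $O(\eps^{-4}(b+\log d))$ points are kept.

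\begin{algorithm}[ht]
\KwIn{a stream $(\bx_1,u_1),\ldots,(\bx_n,u_n)$, and $0<\eps\le1$.}
\KwOut{an enclosing ball, or a classifier with a certified margin.}
$(\bc,v)=(\bx_1,u_1)$, $\mathds L=\{(\bc,v)\}$\;
\For{each later pair $(\bx,u)$}{
  \If{$\|\bx-\bc\|^2+u>(1+\eps^2)v$\label{ln:test}}{
    \While{some $(\bc',v')\in\mathds L\cup\{(\bx,u)\}$ violates $(\bc,v)$\label{ln:loop}}{
      update $(\bc,v)$ by Eq.~(\ref{eq:family}) with $t=\min\{1,\Delta/(2D)\}$\;
    }
    append $(\bc,v)$ to $\mathds L$, and set $h=2^{\lfloor\log_2(\eps^2v)\rfloor}$\;
    keep only the oldest member of $\mathds L$ in each cell $[jh,(j+1)h)$\label{ln:thin}\;
  }
}
\Return{the solution of Eq.~(\ref{eq:outball}) for the MEB, or of Eq.~(\ref{eq:outsvm}) for the SVM}\label{ln:out}\;
\caption{One-pass screening for the MEB and the hard-margin SVM.}\label{alg:main}
\end{algorithm}

\end{document}
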